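# A short proof of the Chartrand–Staneva bound for nonconvex compressive sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chartrand and Staneva proved that, for $0<p\le1$, $\ell^p$ minimization recovers all $K$-sparse vectors in $\mathbb R^N$ from $C_1(p)K+pC_2(p)K\log(N/K)$ Gaussian measurements with high probability, where $C_1$ and $C_2$ are bounded in $p$. We give a short, self-contained proof, with $C_1(p)=3+18p$, $C_2(p)=18$ and failure probability less than $1/\binom NK$. It consists of a least-squares dual certificate, a scalar Gaussian tail bound and one union bound over sign vectors. It uses no restricted isometry property, net, singular value estimate or concentration theorem.

AMS classification scheme numbers: 94A12, 94A20, 60B20

## 1. Introduction

Compressive sensing seeks to determine a sparse vector $x\in\mathbb R^N$ from the measurements $\Phi x$, where $\Phi$ is an $M\times N$ matrix with $M<N$. We call $x$ *$K$-sparse* if it has at most $K$ nonzero entries. For $0<p\le 1$, write $\|u\|_p^p=\sum_j|u_j|^p$ and consider the problem

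$$\min_u\|u\|_p^p\quad\text{subject to }\Phi u=\Phi x. \tag{1}$$

When $p=1$ and $\Phi$ is Gaussian, a number of measurements of order $K\log(eN/K)$ suffices, with high probability, for (1) to recover every $K$-sparse vector [1, 2]. Experiments of Chartrand [3] indicated that fewer are needed when $p<1$. Chartrand and Staneva [4, theorem 3.1] then proved that

$$M\ge C_1(p)K+pC_2(p)K\log(N/K) \tag{2}$$

suffices, with failure probability at most $1/\binom NK$. Their constants are explicit and bounded in $p$, so the logarithmic term disappears as $p\to0$. Foucart, Pajor, Rauhut and Ullrich [5] showed that this form is optimal up to constants.

The proof in [4] has three parts. A block decomposition derives recovery from a restricted $p$-isometry property. Estimates of all even central moments of $|Z|^p$, for $Z$ Gaussian, give a deviation inequality with the right dependence on $p$. Successive approximation from a net then makes that inequality uniform. Lin and Li [6] follow the same route in their extension to frames.

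Another route combines a recovery condition of Foucart and Lai [7] with large deviation bounds for the extreme eigenvalues of Wishart matrices, as Blanchard, Cartis and Tanner [8] do for proportionally growing dimensions. For $p=1$ there are well-known arguments using concentration and nets [9] or Gordon's escape theorem [10]. Uniform recovery for $p=1$ implies uniform recovery for smaller $p$ [11], but this does not produce the factor $p$ in (2).

In this paper we prove directly that, for Gaussian $\Phi$ and $0<p\le 1$,

$$M\ge 3K+18\,pK\log(eN/K) \tag{3}$$

suffices, with the failure probability of [4]. The coefficient $3$ can be replaced by any number greater than $2$ if $18$ is increased accordingly.

The closest earlier argument that we know is that of Candès and Recht [12], who analyze the least-squares certificate of Fuchs [13] for $p=1$ and a single fixed signal. We change the conditions imposed on this certificate so that it handles all sparse signals at once and yields the factor $p$. The whole proof consists of theorem 2.2, lemma 3.2 and a count, and it does not rely on any of the cited results.

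## 2. Dual certificates

For $T\subset\{1,\dots,N\}$, let $y_T\in\mathbb R^N$ agree with $y$ on $T$ and vanish elsewhere. Let $\Sigma_k$ be the set of vectors in $\{-1,0,1\}^N$ with exactly $k$ nonzero entries. Logarithms are natural.

For comparison, we recall the classical criterion for $\ell^1$ recovery.

**Theorem 2.1 (Fuchs [13]).** *Let $x$ have support $S$, and let the columns of $\Phi$ indexed by $S$ be linearly independent. If the row space of $\Phi$ contains a vector $v$ with $v_S=\operatorname{sgn}x$ and $\|v_{S^c}\|_\infty<1$, then $x$ is the unique minimizer of (1) for $p=1$.*

We make two changes. We require $v$ to vanish on $L$ further coordinates, and we bound sums of $L$ of its remaining entries instead of individual entries.

Let $K,L$ be positive integers with $K+L\le N$. A *pattern* is a pair $(s,I)$, where $s\in\Sigma_K$ and $I$ is a set of $K+L$ indices containing the support of $s$. For $\lambda>0$, a *$\lambda$-certificate* for $(s,I)$ is a vector $v$ in the row space of $\Phi$ such that

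$$v_I=s\qquad\text{and}\qquad\langle v_{I^c},t\rangle<\lambda\quad\text{for all }t\in\Sigma_L. \tag{4}$$

**Theorem 2.2.** *Let $0<p\le1$ and $\lambda=K(L/K)^{1/p}$. If every pattern has a $\lambda$-certificate, then every $K$-sparse $x$ is the unique minimizer of (1).*

*Proof.* Suppose that $u\ne x$, $\Phi u=\Phi x$ and $\|u\|_p^p\le\|x\|_p^p$. Then $h=u-x$ is a nonzero vector in $\ker\Phi$. If $S$ is the support of $x$, the triangle inequality for $\|\cdot\|_p^p$ gives $\|u\|_p^p\ge\|x\|_p^p-\|h_S\|_p^p+\|h_{S^c}\|_p^p$, so

$$\|h_{S^c}\|_p^p\le\|h_S\|_p^p. \tag{5}$$

This remains true if $S$ is replaced by the indices of the $K$ largest entries of $h$ in magnitude, and we make this replacement. Let $I$ consist of $S$ and the indices of the next $L$ largest entries. Rescale $h$ so that $\|h_S\|_p^p=L$.

For $j\notin I$, (5) gives $L|h_j|^p\le\|h_{I\setminus S}\|_p^p\le L$, and hence $|h_j|\le|h_j|^p\le1$. Therefore

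$$\|h_{I^c}\|_\infty\le1,\qquad\|h_{I^c}\|_1\le L,\qquad\|h_S\|_1\ge K(L/K)^{1/p}=\lambda. \tag{6}$$

The second inequality uses (5) again. The third is Jensen's inequality for $z\mapsto z^{1/p}$, applied to the $K$ numbers $|h_j|^p$, $j\in S$.

Choose $s\in\Sigma_K$ supported on $S$ with $\langle s,h\rangle=-\|h_S\|_1$. Let $v$ be a $\lambda$-certificate for $(s,I)$, and write $v=s+r$ with $r=v_{I^c}$. Since the row space is orthogonal to the kernel, $\|h_S\|_1=\langle r,h_{I^c}\rangle$. If $m$ denotes the $L$th largest of $|r_1|,\dots,|r_N|$, then (6) gives

$$\lambda\le\langle r,h_{I^c}\rangle\le\sum_{j\notin I}\big((|r_j|-m)_++m\big)|h_j|\le\sum_{j=1}^N(|r_j|-m)_++mL. \tag{7}$$

The right side is the sum of the $L$ largest $|r_j|$, which equals $\max_{t\in\Sigma_L}\langle r,t\rangle$. This contradicts (4). □

The reduction to (5) is the standard null space argument [11]. Inequality (7) expresses the familiar fact that the polytope $\{y:\|y\|_\infty\le1,\ \|y\|_1\le L\}$ is the convex hull of $\Sigma_L$. Sparse decompositions of this polytope were used in restricted isometry arguments by Cai and Zhang [14], whose results were extended to $p<1$ by Song and Xia [15].

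## 3. Dual certificates for random, Gaussian matrices

We now state the main theorem.

**Theorem 3.1.** *Let $K,M,N$ be positive integers with $K\le M<N$, and let $\Phi$ be an $M\times N$ matrix with independent $N(0,\sigma^2)$ entries, $\sigma>0$. Let $0<p\le1$ and $1<a\le2$, and suppose that*

$$M\ge(1+a)K+\frac{12}{\log a}\,pK\log\frac{eN}{K}. \tag{8}$$

*Then, with probability exceeding $1-1/\binom NK$, every $K$-sparse $x\in\mathbb R^N$ is the unique minimizer of (1). In particular, this conclusion holds under (2) with*

$$C_1(p)=3+18p,\qquad C_2(p)=18.$$

The last assertion is the case $a=2$, since $12/\log2<18$, and it is theorem 3.1 of [4] with smaller constants. (The preprint of [4] prints the success probability as $1/\binom NK$. Its proof shows that the stronger $1-1/\binom NK$ is intended.)

Scaling $\Phi$ does not change (1), so we take $\sigma=1$. The proof has two steps:

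(a) for a fixed pattern, construct $v$ and bound the probability that one of the inequalities in (4) fails;

(b) sum over the finitely many patterns and inequalities.

For (a) we use the least-squares construction of [13]. Its multiplier $w$ is independent of the columns outside $I$, and $\|w\|_2^{-2}$ has a scaled chi-square law. These two facts also underlie [12], and we include their proofs. We need only that a standard normal variable $Z$ satisfies

$$P(Z\ge z)\le e^{-z^2/2},\qquad\mathbb E\,e^{-\theta Z^2/2}=(1+\theta)^{-1/2}\qquad(z,\theta\ge0). \tag{9}$$

**Lemma 3.2.** *Suppose that $d=M-K-L+1\ge1$, and fix a pattern $(s,I)$. There is a random vector $v$ in the row space of $\Phi$ such that $v_I=s$ almost surely and, for each $t\in\Sigma_L$ and $\lambda>0$,*

$$P\big(\langle v_{I^c},t\rangle\ge\lambda\big)\le\Big(1+\frac{\lambda^2}{KL}\Big)^{-d/2}. \tag{10}$$

*Proof.* Let $V$ be the space of vectors supported in $I$ and orthogonal to $s$. It has dimension $K+L-1$, so $(\Phi V)^\perp\subset\mathbb R^M$ has dimension $d$ almost surely. Let $g$ be the orthogonal projection of $\Phi s/\sqrt K$ onto $(\Phi V)^\perp$. Since $s\perp V$, the standard Gaussian vector $\Phi s/\sqrt K$ is independent of the restriction of $\Phi$ to $V$. Thus $\|g\|_2^2$ is distributed as a sum of $d$ independent copies of $Z^2$. Put

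$$w=\sqrt K\,g/\|g\|_2^2,\qquad v=\Phi^Tw.$$

Then $\langle v,y\rangle=\langle w,\Phi y\rangle=0$ for $y\in V$, and $\langle v,s\rangle=\langle w,\Phi s\rangle=K=\langle s,s\rangle$. Since $V$ and $s$ span the vectors supported in $I$, it follows that $v_I=s$.

The vectors $g$ and $w$ depend only on the columns of $\Phi$ indexed by $I$. Conditionally on these columns, $\langle v_{I^c},t\rangle=\langle w,\Phi t_{I^c}\rangle$ is therefore a centered Gaussian variable of variance at most $L\|w\|_2^2=KL/\|g\|_2^2$. The two formulas in (9) now give

$$P\big(\langle v_{I^c},t\rangle\ge\lambda\big)\le\mathbb E\exp\Big(-\frac{\lambda^2\|g\|_2^2}{2KL}\Big)=\Big(1+\frac{\lambda^2}{KL}\Big)^{-d/2}.\qquad\square$$

It remains to carry out (b).

*Proof of theorem 3.1.* Let $L=\lceil aK\rceil$ and $\lambda=K(L/K)^{1/p}$. Then $K<L\le2K$, and by (8),

$$d=M-K-L+1>\frac{12}{\log a}\,pK\log\frac{eN}K>0.$$

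In particular, $2K<K+L\le M<N$. Since $\lambda^2/(KL)=(L/K)^{2/p-1}\ge a^{1/p}$, the probability in (10) is at most

$$a^{-d/(2p)}<(eN/K)^{-6K}. \tag{11}$$

We have $\binom Nk\le(eN/k)^k$, and this upper bound increases with $k$ for $k\le N$. Hence the number of triples $(s,I,t)$ is

$$2^K\binom NK\binom{N-K}L\,2^L\binom NL\le2^{3K}\Big(\frac{eN}K\Big)^K\Big(\frac{eN}{2K}\Big)^{4K}\le\Big(\frac{eN}K\Big)^{5K}. \tag{12}$$

By the union bound, the probability that some pattern has no $\lambda$-certificate is less than $(eN/K)^{-K}\le1/\binom NK$. Theorem 2.2 completes the proof. □

Each of the two changes to theorem 2.1 has its own purpose. For a single entry of Fuchs's certificate, the computation in lemma 3.2 gives a tail bound of the form $(1+1/K)^{-d/2}$. This is too weak for a union bound over all supports with the desired number of measurements. Summing $L$ entries replaces $1/K$ by a quantity that is at least $1$. Making $v$ vanish on $I\setminus S$ costs only $L$ degrees of freedom, and it leaves only entries of $h$ that are at most $a^{-1/p}$ times the average magnitude on $S$. This puts $1/p$ in the exponent of (11), and hence $p$ in (8).

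Condition (3) gives $C_1(p)\to3$ as $p\to0$, compared with the estimate $122$ in the preprint of [4]. Taking $a$ close to $1$ brings this limit arbitrarily close to $2$, with $C_2$ still independent of $p$. No limit below $2$ is possible with $C_2$ bounded. Indeed, if $M<2K\le N$, then any $2K$ columns are linearly dependent, so two distinct $K$-sparse vectors have the same measurements.

Finally, $\lambda$ increases as $p$ decreases. The event constructed in the proof therefore gives recovery simultaneously for all exponents in $(0,p]$.

## 4. Conclusions

The Chartrand–Staneva bound follows from finitely many linear inequalities for least-squares certificates, each controlled by the same Gaussian integral. The argument covers all $0<p\le1$, is uniform over $K$-sparse signals, and gives small explicit constants, although we have not optimized the coefficient $18$. Like the original theorem, it concerns Gaussian matrices and the global minimizer of (1). It makes no claim about algorithms for finding that minimizer when $p<1$.
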